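# Asynchronous Consensus on Fixed Reversible Networks: Polynomial Bounds on the Influence of Every Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents average on their own clocks, the consensus value is a weighted mean of the initial states, and the timing decides the weights. This work determines how far the timing can move an individual weight. The network is fixed, connected, and reversible with stationary distribution $\nu$. Updates are noiseless, keep at least half of the agent's current value, and use data at most $\kappa$ time units old. Update times and delays are otherwise arbitrary. The results are as follows. (1) The weight of agent $i$ lies between $\nu_i^{C\kappa}$ and $2\nu_i^{c/(\kappa^2L^4)}$, where $L=1+\log\kappa$ and $C,c$ are absolute constants. (2) The first exponent is optimal up to a constant factor, and the second up to a power of $L$. (3) Consequently, bounded asynchronism can neither create nor destroy an agent with nonvanishing influence in a large network of this kind. (4) The same bounds hold for the limit differential equations of asynchronous stochastic approximation on such a network, with state- and regime-dependent mean computation times in $[1,\kappa]$. They can fail when the topology switches together with the clocks.

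**Key words.** asynchronous algorithm, consensus, bounded delay, reversible Markov chain, time change, stochastic approximation

**AMS subject classifications.** 60J10, 60G42, 62L20, 68W15, 93A14

## 1. Introduction

This paper studies the value on which an asynchronous network agrees. Each of $r$ agents repeatedly replaces its state by an average of its own state and those of its neighbors. It acts at times of its own, on data that may be out of date. It has been known since [16] (see also [3, section 7.3]) that, with bounded update intervals and delays, all states converge to a common value
$$x_\infty=\sum_i w_ix_0^i .$$
We call $w_i$ the weight, or influence, of agent $i$. With a global clock and no delays, $w$ is the stationary distribution $\nu$ of the averaging matrix, so a symmetric network computes the initial average $\eta$. Without a global clock, $w$ depends on the whole history of the timing.

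Yin, Yuan, and Wang [17] studied this problem as a stochastic approximation in which computation times depend on the state and on a switching regime. Motivated by load sharing, they asked that the sum of the states be restored asymptotically, and [17, Corollary 3.7] asserts convergence to $\eta$. That assertion fails when the clocks differ. For a symmetric generator $M$ and constant mean computation times $\pi^i$, their limit equation $\dot x^i=[Mx]^i/\pi^i$ conserves $\sum_i\pi^ix^i$, so $w_i$ is proportional to $\pi^i$. Their underlying question therefore remains: what is left of averaging when the clocks vary in an unknown way? In particular, can timing alone let one agent dominate a large network, or make an agent exponentially insignificant?

Earlier work answers this for special timing. Constant delays lead to explicit weights [15], and independent random updates lead to concentration of the consensus value [5, 7]. For arbitrary bounded asynchronism, the classical argument [3, 12, 16] follows one path through the network. It gives a lower bound on $w_i$ that is exponentially small in the diameter, and no upper bound that tends to zero. We know of no earlier polynomial bound, in either direction, that is valid on all symmetric networks.

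We prove such bounds. Suppose that the network is fixed, connected, and symmetric, that each agent keeps at least half of its value at an update, and that data are at most $\kappa$ time units old. Then, with $L=1+\log\kappa$,
$$r^{-C\kappa}\le w_i\le 2\,r^{-c/(\kappa^2L^4)}.$$
The result has several features. (1) The bounds do not involve the degrees, the diameter, the link weights, or the step-size. (2) They hold for every schedule, including one chosen by an adversary who sees the states. (3) They extend to reversible networks, with $\nu_i$ in place of $1/r$. (4) The worst-case exponents are of order $\kappa$ and $\kappa^{-2+o(1)}$, so they are not reciprocal.

The proofs view $w_i$ as the probability that a Markov chain with an adversarial clock is at $i$ at a deadline. For controlled walks and martingales in Euclidean space, anomalous polynomial rates in this problem were found in [1, 2, 9]. Those are the closest results to ours, and they rely on diffusive scaling. A general network has no such scaling and may have arbitrarily many time scales, so we measure scales by the truncated mean return time to $i$. Our lower bound uses barriers that satisfy an inequality of Li–Yau type [10]. Our upper bound pairs a forward and a backward supermartingale on each excursion, an idea that goes back to Lyons and Zheng [11].

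Section 2 describes the algorithm. Section 3 proves the two bounds. Section 4 transfers them to the limit systems of [17]. Section 5 constructs the extremal examples, and section 6 discusses what remains open.

## 2. Formulation

Vectors are identified with functions on $\{1,\dots,r\}$, where $r\ge2$. We write $\mathbf 1$ for the vector of ones and $e_i$ for the $i$th unit vector. The letters $C$ and $c$ denote positive absolute constants whose values may change. Throughout, $\kappa\ge1$ is an integer and $L=1+\log\kappa$.

The network is described by the generator $M$ of a continuous-time Markov chain. Agent $i$ has an infinite set $T_i\subset\{0,1,2,\dots\}$ of update times, with $0\in T_i$. For $n\notin T_i$ it keeps its state, $x^i_n=x^i_{n-1}$. For $n\in T_i$ with $n\ge1$ it computes
$$x^i_n=x^i_{n-1}+\mu\sum_jM_{ij}\,x^j_{s_{ij}(n)},\tag{2.1}$$
where $\mu>0$ is the step-size and $s_{ij}(n)\in T_j$ is the time at which the value used was produced. The sets $T_i$ and the times $s_{ij}(n)$ form the *schedule*. We assume the following conditions.

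**(A1)** $M$ is irreducible, $\nu_iM_{ij}=\nu_jM_{ji}$ for a probability vector $\nu$, and $\mu\max_i|M_{ii}|\le1/2$.

**(A2)** $n-\kappa\le s_{ij}(n)\le n-1$, and $s_{ii}(n)$ is the element of $T_i$ that precedes $n$.

The matrix $P=I+\mu M$ is then stochastic and reversible, with $P_{ii}\ge1/2$, and (2.1) reads $x^i_n=\sum_jP_{ij}x^j_{s_{ij}(n)}$.

*Remark 2.1.* (a) Recursion (2.1) contains algorithm (2.2) of [17] with one topology and no noise. If computation times are at most $B_1$ and transmission delays at most $B_2$, then (A2) holds with $\kappa=2B_1+B_2$.

(b) No probabilistic assumption is made on the schedule. If it is random or depends on the states, we apply the results to the realized schedule, for which (2.1) is linear in $x_0$.

## 3. Asymptotic properties: Fixed topology

The following theorem is the main result.

**Theorem 3.1.** *There are absolute constants $C,c>0$ with the following property. Under (A1) and (A2), there is a probability vector $w$ such that $x_n\to(\sum_iw_ix^i_0)\mathbf 1$ for every $x_0$, and*
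$$\nu_i^{C\kappa}\le w_i\le2\nu_i^{\beta}\quad(i\le r),\qquad\text{where }\ \beta=\frac{c}{\kappa^2L^4}.\tag{3.1}$$

Golub and Jackson [8] showed that a growing network aggregates independent measurements consistently exactly when its largest weight tends to zero. The theorem shows that this property does not depend on the clocks.

**Corollary 3.2.** *Assume (A1) and (A2).*

(i) *For any sequence of networks and schedules with a common $\kappa$, $\max_iw_i\to0$ if and only if $\max_i\nu_i\to0$.*

(ii) *Let $M$ be symmetric. Let the $x_0^i$ be uncorrelated, with a common mean and variances at most $\sigma^2$, and let the schedule be independent of $x_0$. Then $\mathbb E(x_\infty-\eta)^2\le2\sigma^2r^{-\beta}$.*

*Proof.* Part (i) is immediate from (3.1). For (ii), condition on the schedule and use $\sum_i(w_i-1/r)^2\le\sum_iw_i^2\le\max_iw_i$. ∎

### 3.1. Basic properties

Fix an agent $o$, and put $N=1/\nu_o$ and $\langle f,g\rangle=N\sum_y\nu_yf(y)g(y)$. Let $Y$ be the Markov chain with transition matrix $P$. Define
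$$\tau=\min\{k\ge0:Y_k=o\},\qquad \ell=\min\{k\ge1:Y_k=o\},$$
$$q(t)=\mathbb P_o(\ell>t),\qquad V(t)=\mathbb E_o[\ell\wedge t]=\int_0^tq(s)\,ds,\qquad F_t(y)=\mathbb P_y(\tau<t).$$
The function $V$ is concave, and $V(t)\le t$ with equality for $t\le1$.

Reversing paths gives two facts. First, under $\mathbb P_o$ the reversed excursion $\hat Y_s=Y_{\ell-s}$, $0\le s\le\ell$, has the same law as $(Y_s)_{0\le s\le \ell}$. Second, for integers $t\ge1$,
$$\langle f,F_t\rangle=\sum_{k<t}\mathbb E_o[f(Y_k);\ell>k].\tag{3.2}$$
In particular $\langle\mathbf 1,F_t\rangle=V(t)$, and $V(t)$ increases to $N$.

To trace a state back to the initial data, take $n\in T_i$ and set $Y_0=i$, $R_0=n$. Let $R_{k+1}=s_{Y_kY_{k+1}}(R_k)$ if $R_k\ge1$, and $R_{k+1}=R_k-1$ otherwise. Then $R$ is adapted to $Y$, passes through $0$, and satisfies
$$1\le R_k-R_{k+1}\le\kappa.\tag{3.3}$$
By (2.1), the process $x^{Y_k}_{R_k}$, stopped when $R_k=0$, is a martingale.

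*Layer $n$* is the set of pairs $(i,n')$ with $n'\in T_i$ and $n-\kappa<n'\le n$. It contains the latest update of every agent. By (3.3), the process $(Y_k,R_k)$ cannot jump over a layer. Hence every later state is an average of the values on layer $n$.

### 3.2. Convergence and the lower bound

Say that $x\ge f$ on a layer if $x^i_{n'}\ge f(i)$ for all its pairs $(i,n')$. For $f,f'\ge0$, write $f\Rightarrow f'$ *at cost $\theta$ in $t$ steps* if every solution with $x\ge f$ on a layer $n$ satisfies $x\ge e^{-\kappa\theta}f'$ on layer $n+\kappa t$. Costs and steps add under composition. The function $f'$ may be decreased at no cost, or multiplied by $A\ge1$ at the additional cost $\log A$. Our aim is to go from $e_o$ to a nearly constant function at cost $C\log N$.

For $\lambda\geq 0$, call $f\ge0$ *$\lambda$-admissible* if $Pf\ge e^{-\lambda}f$. In that case $Pf$ is also $\lambda$-admissible, and $e^{\lambda t}P^tf$ is nondecreasing in $t$.

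**Lemma 3.3.** *If $f$ is $\lambda$-admissible, then $f\Rightarrow e^{\lambda t}P^tf$ at cost $\lambda t$ in $t$ steps.*

*Proof.* It suffices to treat $t=1$. Start $(Y,R)$ at a pair $(i,n')$ of layer $n+\kappa$. It enters layer $n$ at a stopping time $\sigma$ with $1\le\sigma\le\kappa$. Since $e^{\lambda k}f(Y_k)$ is a submartingale,
$$x^i_{n'}\ge\mathbb E_if(Y_\sigma)\ge e^{-\kappa\lambda}\,\mathbb E_i[e^{\lambda\sigma}f(Y_\sigma)]\ge e^{-\kappa\lambda}e^{\lambda}Pf(i).\qquad∎$$

For integers $t\ge1$ define
$$\lambda_t=\frac{q(t)}{\mathbb E_o[\ell;\ell\le t]},\qquad\varphi_t(y)=\mathbb E_y[1+\lambda_t\tau;\ \tau<t].$$
Then $\varphi_1=e_o$, the sequence $\lambda_t$ is nonincreasing, and $\lambda_1\le1$ because $P_{oo}\ge1/2$. Moreover,
$$\frac{V(t+1)}{V(t)}=1+\frac{\lambda_t}{1+t\lambda_t}.\tag{3.4}$$

**Lemma 3.4.** *The function $\varphi_t$ is $\lambda_t$-admissible, and $\varphi_t\Rightarrow\varphi_{t+1}$ at cost $\lambda_t$ in one step.*

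*Proof.* For $y\ne o$ we have $P\varphi_t(y)=\mathbb E_y[1+\lambda_t(\tau-1);\tau\le t]$. Therefore
$$(1+\lambda_t)P\varphi_t(y)\ge\mathbb E_y[1+\lambda_t\tau;\tau\le t]\ge\max(\varphi_t(y),\varphi_{t+1}(y)).$$
At $o$ the same computation gives $(1+\lambda_t)P\varphi_t(o)\ge\mathbb E_o[1+\lambda_t\ell;\ell\le t]=1$, while $\varphi_t(o)=\varphi_{t+1}(o)=1$. Now apply Lemma 3.3. ∎

Call $t$ *good* if $t\lambda_t\le1$, or equivalently $tq(t)\le V(t)/2$. At good times, (3.4) shows that the cost $\lambda_t$ is comparable to the increment of $\log V$. At other times it can be much larger. The next lemma crosses such stretches by a different method.

**Lemma 3.5.** *If $a$ and $b$ are good and $b\ge4a$, then $\varphi_a\Rightarrow\varphi_b$ at cost at most $C\log(b/a)$, in at most $Cb\log(b/a)$ steps.*

*Proof.* (a) *Localization.* Put $\varphi=\varphi_b$. Since $a$ and $b$ are good,
$$F_a\le\varphi_a\le2F_a,\qquad F_b\le\varphi\le2F_b,\qquad P\varphi\ge e^{-1/b}\varphi.$$
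On $\Gamma=\{\varphi>0\}$ define the stochastic matrices
$$\tilde P_{yz}=\frac{P_{yz}\varphi(z)}{P\varphi(y)},\qquad \Pi=\frac{I+\tilde P}2.$$
Both are reversible for the measure $m(y)=N\nu_y\varphi(y)P\varphi(y)$. For $v\ge0$ on $\Gamma$, extend $\varphi v$ by zero. Then $P(\varphi v)\ge e^{-1/b}\varphi\tilde Pv$ and $\Pi^tv\le\max_{j\le t}\tilde P^jv$. Thus, if $\varphi v$ is $\lambda$-admissible, Lemma 3.3 gives
$$\varphi v\Rightarrow\varphi\,\Pi^tv\quad\text{at cost }(\lambda+1/b)t\text{ in }t\text{ steps}.\tag{3.5}$$

(b) *Smoothing and trimming.* Write $(\cdot,\cdot)_m$ and $\|\cdot\|_m$ for the inner product and norm of $L^2(m)$. With $u=v^{1/4}$, put
$$Z(v)=\|u\|_m^2,\qquad\mathcal I(v)=(u,(I-\tilde P)u)_m.$$
By Hölder's inequality and the arithmetic-geometric mean inequality,
$$\Pi u^2\le(\Pi u)^{2/3}(\Pi u^4)^{1/3}\le\tfrac13(\Pi u)^2+\tfrac23(\Pi v)^{1/2}.$$
The spectrum of $\Pi$ lies in $[0,1]$, so $\|\Pi u\|_m^2\le(u,\Pi u)_m=Z(v)-\mathcal I(v)/2$. Integrating the last display against $m$ gives
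$$Z(\Pi v)\ge Z(v)+\mathcal I(v)/4.\tag{3.6}$$

Next let $0<\delta\le1/2$ and suppose that $\mathcal I(v)\le\delta Z(v)/2$. We claim that there is a $v'$ with
$$0\le v'\le v,\qquad Z(v')\ge Z(v)/2,\qquad\tilde Pv'\ge e^{-8\delta}v'.\tag{3.7}$$
Let $f$ minimize $\Phi(f)=(f,(I-\tilde P)f)_m-\delta\|f\|_m^2$ over $0\le f\le u$. Where $f(y)>0$, the partial derivative of $\Phi$ in $f(y)$ is nonpositive. Hence $\tilde Pf\ge(1-\delta)f$ everywhere. Also,
$$-\delta\|f\|_m^2\le\Phi(f)\le\Phi(u)\le-\delta Z(v)/2.$$
By Jensen's inequality, $v'=f^4$ satisfies (3.7).

(c) *Iteration.* Let $J=\lceil\log_2(b/a)\rceil$ and $\delta_k=2^{-k}/a$, so that $1/(2b)<\delta_J\le1/b$. Start from $v_0=\varphi_a/\varphi\le2$.

For the stationary two-sided chain, the past and the future are conditionally independent given $Y_0$ and have the same law. Inclusion-exclusion for visits to $o$ during $(-a,0]$ and during $[0,a)$ gives
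$$\langle F_a,F_a\rangle=2V(a)-V(2a-1)\ge V(a)-aq(a)\ge V(a)/2.$$
Consequently,
$$Z(v_0)=\langle\sqrt{\varphi_a\varphi},P\varphi\rangle\ge\frac{V(a)}4,\qquad m(\Gamma)\le4V(b)\le\frac{4b}aV(a).\tag{3.8}$$

For $k=1,\dots,J$, let $t_k$ be the first $t\ge0$ with $\mathcal I(\Pi^tv_{k-1})\le\delta_kZ(\Pi^tv_{k-1})/2$. Until then, by (3.6), each application of $\Pi$ multiplies $Z$ by at least $1+\delta_k/8\ge e^{\delta_k/9}$. Since $Z\le\sqrt2\,m(\Gamma)$ throughout, $t_k$ is finite. Obtain $v_k$ from $\Pi^{t_k}v_{k-1}$ by (3.7) with $\delta=\delta_k$.

Each $\varphi v_k$ is $10\delta_k$-admissible, because $\lambda_a\le\delta_0$ and $8\delta_k+1/b\le10\delta_k$. By (3.5), $\varphi v_{k-1}\Rightarrow\varphi v_k$ at cost $22\delta_kt_k$ in $t_k$ steps. Furthermore,
$$\sqrt2\,m(\Gamma)\ge Z(v_J)\ge2^{-J}\exp\Big(\frac19\sum_k\delta_kt_k\Big)Z(v_0).\tag{3.9}$$
With (3.8), this yields $\sum_k\delta_kt_k\le C\log(b/a)$, and hence $\sum_kt_k\le Cb\log(b/a)$.

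(d) *Return to $o$.* The function $f=P(\varphi v_J)$ is $(10/b)$-admissible. By the Cauchy–Schwarz inequality, (3.8), and (3.9),
$$2\langle f,F_b\rangle\ge\langle f,\varphi\rangle=\sum_ym(y)v_J(y)\ge\frac{Z(v_J)^2}{m(\Gamma)}\ge c\,(a/b)^4V(b).$$
Decomposing at the last visit to $o$,
$$P^kf(o)=\sum_{j\le k}(P^j)_{oo}\,\mathbb E_o[f(Y_{k-j});\ell>k-j].$$
Let $G=\sum_{j<b}(P^j)_{oo}$. Summing over $k<2b$ and using (3.2) gives $\sum_{k<2b}P^kf(o)\ge G\langle f,F_b\rangle$. The same decomposition for $\mathbf 1$, summed over $k<b$, gives $b\le GV(b)$. Thus $P^kf(o)\ge c(a/b)^4$ for some $k<2b$.

By admissibility, $P^tf(o)\ge e^{-30}P^kf(o)$ for $2b\le t\le3b$. Stopping at $\tau$, we obtain $P^{3b}f\ge c(a/b)^4\varphi_b$. Finally, $\varphi v_J\Rightarrow P^{3b}f$ at cost $40$ in $3b+1$ steps by Lemma 3.3. Adding the costs proves the lemma. ∎

*Proof of convergence and of the lower bound in Theorem 3.1.* Let $a<b$ be consecutive good times.

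If $b\le4a$, then $t\lambda_t\le4$ for $a\le t<b$, and (3.4) gives $\lambda_t\le10\log(V(t+1)/V(t))$. In this case use Lemma 3.4.

If $b>4a$, then (3.4) gives $V(t+1)/V(t)\ge1+1/(2t)\ge\sqrt{1+1/t}$ for $a<t<b$. Hence $V(b)/V(a)\ge\sqrt{b/(2a)}\ge(b/a)^{1/4}$. In this case use Lemma 3.5.

In both cases $\varphi_a\Rightarrow\varphi_b$ at cost $C\log(V(b)/V(a))$. The time $1$ is good and $V(1)=1$. Summing, we find that for every good $b$,
$$e_o\Rightarrow F_b\quad\text{at cost }C\log N,\text{ in at most }Cb(1+\log N)\text{ steps}.\tag{3.10}$$

Let $H=\max_y\mathbb E_y\tau$ and let $k\ge2H$ be an integer. Markov's inequality gives $q(t+k)\le q(t)/2$ for integers $t\ge1$. Therefore $V(4k)\ge2kq(2k)\ge8kq(4k)$. So $4k$ is good, and $F_{4k}\ge1/2$.

Let $\Delta_n$ be the difference between the largest and smallest values on layer $n$. If $\Delta_n>0$, an affine change of $x$ makes these values $1$ and $0$, with $x^o_n\ge1/2$. Agent $o$ updates at most $\kappa$ times during $(n,n+\kappa]$ and keeps at least half of its value each time. Thus $x\ge2^{-\kappa-1}e_o$ on layer $n+\kappa$. Using (3.10) with $b=4\lceil2H\rceil$, we get
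$$\Delta_{n+n_*}\le\big(1-2^{-\kappa-2}N^{-C\kappa}\big)\Delta_n\tag{3.11}$$
for all $n$, with a fixed $n_*\le C\kappa H(1+\log N)$. Hence the states converge to a common limit. This limit is a linear, monotone function of $x_0$ that preserves constants, so it is given by a probability vector $w$.

For $x_0=e_o$, (3.10) gives $w_o\ge N^{-C\kappa}\min_yF_b(y)$. Let $b\to\infty$ through good times. ∎

### 3.3. The upper bound

Take $x_0=e_o$ and write $u(S)=x^o_{S-1}$ when $S-1\in T_o$. Start $(Y,R)$ at $(o,S-1)$, with $S\ge8\kappa^2$, and put
$$S_k=R_k+1,\qquad z=S_\ell,\qquad\mathcal A=\{z\ge1\},\qquad p=\mathbb P(\mathcal A^c).$$
We think of $S_k$ as a time budget, and of $p$ as the probability that the first excursion exhausts it. Optional stopping and (3.3) give
$$u(S)=\mathbb E[u(z);\mathcal A],\qquad p\ge q(S),\qquad\ell\le S-z\le\kappa\ell.\tag{3.12}$$

A schedule favors $o$ by making excursions end with a small positive budget. We show that every attempt to do so either risks exhausting the budget or relies on rare excursions. The first estimate uses a single scale.

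**Lemma 3.6.** *For $0<\delta<1$,*
$$\mathbb P\Big(1\le z\le\frac S{8\kappa}\Big)\le\frac p\delta+\delta\,q\Big(\frac S{8\kappa^2}\Big).$$

*Proof.* Let $\rho=S/(8\kappa)\ge\kappa$ and $\sigma=\min\{k:S_k\le3\rho\}$. By (3.3), $S_\sigma>2\rho$ and $\sigma\ge5\rho$. On the event in question, $\ell-\sigma>\rho/\kappa$. Put
$$U=\{y\ne o:\mathbb P_y(\tau\ge3\rho)\le\delta\}.$$
If $\ell-\sigma\ge3\rho$, then $z\le0$. The strong Markov property therefore gives $p\ge\delta\,\mathbb P(\sigma<\ell,\,Y_\sigma\notin U)$.

If the event occurs and $Y_\sigma\in U$, then $\hat Y$ visits $U$ after time $\rho/\kappa$ and returns to $o$ at least $3\rho$ steps after its first such visit. By the strong Markov property of $\hat Y$, this has probability at most $\delta q(\rho/\kappa)$. ∎

The second estimate accumulates the risk over many scales. For $s>0$ define
$$g(s,y)=\mathbb E_y\min(1,2s/\tau),\qquad\chi(s,y)=\frac{\mathbb E_y[1/\tau;\ \tau>2s]}{g(s,y)},$$
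with $g(s,o)=1$. For $s>0$, $g$ is nondecreasing and $\chi$ is nonincreasing in $s$. Set $g=\chi=0$ for $s\le0$, and let
$$\Xi=\sum_{k=1}^{\ell-1}\chi(S_k,Y_k),\qquad g_*=\min_{1\le k\le\ell}g(S_k,Y_k).$$
Finally, put $\gamma=1+1/L$, $K=4\kappa+1$, and $D=7K^{\gamma+1}$. Note that $D\le C\kappa^2$.

**Lemma 3.7.** *The following estimates hold.*

(a) $\mathbb E[e^\Xi-1;\mathcal A]\le p$.

(b) $\mathbb P(\mathcal A,\ g_*\le\delta)\le2\delta p$ *for* $0<\delta\le1/2$.

(c) $\mathbb E[g_*e^{-D\Xi};\,1\le z\le a]\le(K^2a/S)^\gamma q(a)$ *for* $0<a\le S/(4\kappa)$.

*Proof.* If $\tau>2s$, then $2(s-1)/(\tau-1)\le(2s-1)/\tau$. So for $y\ne o$ and integers $s\ge2$,
$$\sum_{y'}P_{yy'}g(s-1,y')=\mathbb E_y\min\Big(1,\frac{2(s-1)}{\tau-1}\Big)\le g(s,y)\big(1-\chi(s,y)\big)\le g(s,y)e^{-\chi(s,y)}.$$
For $s\le1$ the left side vanishes. Since $S_{k+1}\le S_k-1$, both
$$g(S_k,Y_k)\qquad\text{and}\qquad g(S_k,Y_k)\exp\sum_{j=1}^{k-1}\chi(S_j,Y_j),\qquad k\ge1,$$
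stopped at $\ell$, are nonnegative supermartingales. They start at values at most $1$ and end at $1_{\mathcal A}$ and $1_{\mathcal A}e^\Xi$, respectively.

The second gives $\mathbb E[e^\Xi;\mathcal A]\le1$, which is (a). Restarting the first when it first falls to $\delta$ or below gives
$$\mathbb P(\mathcal A,\,g_*\le\delta)\le\delta\,\mathbb P(g_*\le\delta)\le\delta\,\mathbb P(\mathcal A,\,g_*\le\delta)+\delta p,$$
which implies (b).

For (c) we use the reversed excursion. Let
$$\Omega(v)=\min(v^\gamma,K^{\gamma+1}/v),\qquad \psi(s,y)=\mathbb E_y\Omega(1+\tau/s).$$
For $v\ge1$ we have $\min(1,(K-1)/(v-1))\le\Omega(v)\le K^\gamma$. Therefore
$$g(2\kappa s,y)\le\psi(s,y)\le K^\gamma.\tag{3.13}$$
Let $s\ge1$, $v=1+\tau/s$, and $\theta=1+1/s$. If $v\le K$, then $\theta^\gamma\Omega(v/\theta)\le\Omega(v)$. If $v>K$, that is, if $\tau>4\kappa s$, then
$$\theta^\gamma\Omega(v/\theta)\le\theta^3\Omega(v)\le(1+7/s)\Omega(v)\le\Omega(v)+D/\tau.$$
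For $y\ne o$ we have $\sum_{y'}P_{yy'}\psi(s+1,y')=\mathbb E_y\Omega(v/\theta)$. With (3.13), it follows that
$$(s+1)^\gamma\sum_{y'}P_{yy'}\psi(s+1,y')\le s^\gamma\psi(s,y)\,e^{D\chi(2\kappa s,y)}.$$

Since $z$ and $\ell$ are integers, we may assume that $a$ is a positive integer. Then
$$X_s=1_{\{\ell>s\}}\,s^\gamma\psi(s,\hat Y_s)\exp\Big(-D\sum_{j=a}^{s-1}\chi(2\kappa j,\hat Y_j)\Big),\qquad s\ge a,$$
is a supermartingale for the filtration of $\hat Y$, and $\mathbb EX_a\le(Ka)^\gamma q(a)$.

Take $a'=\lceil S/(4\kappa)\rceil$, so that $a\le a'<S/(2\kappa)$. On $\{1\le z\le a\}$ we have $\ell\ge(S-a)/\kappa>a'$. On this event we also have $1\le S_{\ell-j}\le a+\kappa j\le2\kappa j$ for $a\le j\le a'$. By (3.13) and the monotonicity of $g$ and $\chi$, it follows that $X_{a'}\ge(S/K)^\gamma g_*e^{-D\Xi}$ there. This proves (c). ∎

We now combine the two estimates. Put $a_0=1/(8\kappa^2)$ and $a_j=e^{-j}$ for $j\ge1$.

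**Lemma 3.8.** *There are numbers $b_j\ge0$, depending only on $\kappa$, with $\sum_{j\ge0}b_j=1$ and $b_0\ge1/2$, such that the following holds. Let*
$$W(t)=\sum_jb_jV(a_jt),\qquad W'(t)=\sum_jb_ja_jq(a_jt).$$
*If the constant $c$ in $\beta=c\kappa^{-2}L^{-4}$ is small enough, then*
$$\mathbb E\Big[(S/z)^{2\beta}-1;\ 1\le z\le\frac S{8\kappa}\Big]\le\frac p4+\beta W'(S).$$

*Proof.* Let $j_0=\lceil C_0L^2\rceil$. Set $b_j=8K^4je^{-3j/(8L)}$ for $j\ge j_0$, and $b_j=0$ for $0<j<j_0$. Then
$$\sum_{j\ge1}b_j\le C\kappa^4L^2e^{-C_0L/4}\le1/2$$
for a large absolute constant $C_0\ge3$. Let $b_0=1-\sum_{j\ge1}b_j$. Take $c$ so small that $2\beta j_0$, $8\beta DL$, and $32\beta L$ are all at most $1$.

Write $J=\log(S/z)$. When $j\le J<j+1$ with $j\ge j_0$, the integrand satisfies
$$e^{2\beta J}-1\le4\beta j\,e^{j/(8L)}.\tag{3.14}$$
We divide the event into four parts.

(1) *$J<j_0$.* The integrand is at most $4\beta j_0$. By Lemma 3.6 with $\delta=a_0/(8j_0)$, this part contributes at most
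$$256\beta\kappa^2j_0^2\,p+\beta b_0a_0q(a_0S).$$

(2) *$J\ge j_0$ and $\Xi\ge J/(4DL)$.* By convexity, the integrand is at most $8\beta DL(e^\Xi-1)$. By Lemma 3.7(a), the contribution is at most $8\beta DL\,p$.

(3) *$j=\lfloor J\rfloor\ge j_0$ and $g_*\le e^{-j/(4L)}$.* By (3.14) and Lemma 3.7(b), the contribution is at most
$$8\beta p\sum_jje^{-j/(8L)}\le C\beta L^2p.$$

(4) *The remainder.* For $j=\lfloor J\rfloor\ge j_0$ we now have $g_*e^{-D\Xi}\ge\frac12e^{-j/(2L)}$ and $z\le a_jS\le S/(4\kappa)$. By Lemma 3.7(c), this has probability at most $2K^4e^{-j/(2L)}a_jq(a_jS)$. By (3.14), it contributes at most $\beta b_ja_jq(a_jS)$.

The coefficients of $p$ add up to at most $C\beta\kappa^2L^4$, which is at most $1/4$ for small $c$. The other terms add up to $\beta W'(S)$. ∎

*Completion of the proof of Theorem 3.1.* Define
$$h(t)=V(8\kappa t)^{-2\beta}\,W(t)^\beta.$$
We claim that $\mathbb E[h(z);\mathcal A]\le h(S)$.

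The function $W$ is concave, with $W\le V$ and $SW'(S)\le W(S)$. On $\mathcal A$ write $h(z)/h(S)=A_1A_2$, where, by (3.12),
$$A_1=\Big(\frac{V(8\kappa S)}{V(8\kappa z)}\Big)^{2\beta}\ge1,\qquad A_2=\Big(\frac{W(z)}{W(S)}\Big)^\beta\le1-\beta\,\frac{\ell\,W'(S)}{V(S)}.$$
Thus $A_1A_2\le A_1+A_2-1$. Since $\ell<S$ on $\mathcal A$, we have $V(S)-Sp\le\mathbb E[\ell;\mathcal A]\le V(S)$. It follows that
$$\frac{\mathbb E[h(z);\mathcal A]}{h(S)}\le1-p+\mathbb E[A_1-1;\mathcal A]-\beta W'(S)+\beta p.\tag{3.15}$$

If $z>S/(8\kappa)$, then concavity of $V$ and (3.12) give
$$A_1-1\le2\beta\,\frac{8\kappa(S-z)q(S)}{V(S)}\le16\beta\kappa^2p\,\frac{\ell}{V(S)}.$$
If $1\le z\le S/(8\kappa)$, then $A_1\le(S/z)^{2\beta}$ and Lemma 3.8 applies. Hence
$$\mathbb E[A_1-1;\mathcal A]\le16\beta\kappa^2p+p/4+\beta W'(S).$$
For small $c$ the right side of (3.15) is at most $1$, which proves the claim.

For $1\le t\le8\kappa^2$ we have $h(t)\ge(64\kappa^3)^{-2\beta}(16\kappa^2)^{-\beta}\ge1/2$, again for small $c$. Since $u\le1$, induction on $S$ using (3.12) gives
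$$u(S)\le2h(S)\le2V(S)^{-\beta}\qquad\text{whenever }S-1\in T_o.$$
Letting $S\to\infty$ yields $w_o\le2N^{-\beta}$. ∎

## 4. Comparable, slowly varying, and rapidly varying Markov chains

In [17], a regime process $\alpha$ switches at a rate of order $\varepsilon$ per time unit. For $\varepsilon=\mu\to0$, the limit system obtained there is
$$\dot x^i=\frac{[\overline M(\alpha(t))x]^i}{\pi^i(x,\alpha(t))},\qquad i\le r,\tag{4.1}$$
where $\pi^i$ is a mean computation time. This section shows that our bounds survive arbitrary switching of the clocks, but need not survive switching of the topology.

### 4.1. Switching clocks

Consider
$$\dot x^i=[Mx]^i/\pi^i(t),\qquad\pi^i:[0,\infty)\to[1,\kappa]\ \text{ measurable}.\tag{4.2}$$
We say that a schedule has *no communication delays* if $s_{ij}(n)$ is always the last element of $T_j$ before $n$.

**Theorem 4.1.** *Let $M$ be irreducible and reversible with stationary distribution $\nu$. Then the solutions of (4.2) converge to $(\sum_iw_ix^i(0))\mathbf 1$ for a probability vector $w$ that satisfies (3.1). Moreover, $w$ is the limit as $\mu\to0$ of the weight vectors of algorithms (2.1) that satisfy (A1) and (A2), with the same $M$ and $\kappa$, and have no communication delays.*

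*Proof.* Put $A_i(t)=\int_0^tds/\pi^i(s)$. Let $T_i^\mu$ consist of $0$ and the integers $n$ at which $\lfloor A_i(n\mu)/\mu\rfloor$ increases, and use no communication delays. Any $\kappa$ consecutive positive integers include an element of $T_i^\mu$, so (A2) holds. Condition (A1) holds for small $\mu$.

The interpolation $x^\mu(t)=x_{\lfloor t/\mu\rfloor}$ is bounded, moves by $O(\mu)$ per step, and satisfies
$$x^{\mu,i}(t)=x^i(0)+\int_{(0,t]}[Mx^\mu(s-)]^i\,dA_i^\mu(s),\qquad A^\mu_i(t)=\mu\,\#\big(T_i^\mu\cap(0,t/\mu]\big).$$
Since $A_i^\mu\to A_i$ uniformly, every subsequential limit of $x^\mu$ solves (4.2). By compactness and uniqueness, $x^\mu\to x$ locally uniformly.

Let $w^\mu$ be the weight vector of this algorithm. The hitting time $H$ for $I+\mu M$ is proportional to $1/\mu$. Hence (3.11) shows that $x^\mu(t)\to(\sum_iw^\mu_ix^i(0))\mathbf 1$ as $t\to\infty$, uniformly in $\mu$. The two limits can therefore be interchanged, and (3.1) passes to the limit. ∎

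*Remark 4.2.* Suppose that the functions $\pi^i$ in (4.1) take values in $[1,\kappa]$ and that each $\overline M(\iota)$ is irreducible and reversible. Theorem 4.1 applies along every trajectory in the following cases.

(a) $\varepsilon=\mu$ and all regimes share one topology. Take $\pi^i(t)=\pi^i(x(t),\alpha(t))$.

(b) $\mu\ll\varepsilon$ and all regimes share one topology. The limit system in [17] averages the right side of (4.1) over the stationary law of $\alpha$. This replaces $\pi^i$ by a harmonic mean, which still lies in $[1,\kappa]$.

(c) $\varepsilon\ll\mu$ and the initial regime is given. The regime is frozen in the limit system, so the topologies may differ.

### 4.2. Switching topologies

The common topology in case (b) cannot be dropped. The mechanism below is a familiar one for time-inhomogeneous chains; compare [13], [14, section 4.2], and [4, Remark 1.10].

*Example 4.3.* Take the path $1,\dots,r$ and two equally likely regimes. In the first regime, the link $\{k,k+1\}$ has weight $1$ for odd $k$ and $1/2$ for even $k$, while $\pi^k=2$ for odd $k$ and $\pi^k=1$ for even $k$. In the second regime the parities are exchanged. Both generators are symmetric and irreducible.

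The averaged system has rate $1/2$ from $k$ to $k+1$ and rate $5/8$ from $k+1$ to $k$. Its weights satisfy $w_{k+1}=\frac45w_k$. Thus $w_1\ge1/5$ and $w_r\le(4/5)^{r-1}$ for every $r$, and both bounds in (3.1) fail for large $r$.

## 5. Illustrative examples

This section shows that the exponents in (3.1) are of the right order. The examples use link weights of widely different sizes.

**Theorem 5.1.** *Let $r\ge2$ and $\kappa\ge1$. Each of the following inequalities holds for some algorithm (2.1) that satisfies (A1) and (A2), has a symmetric $M$, and has no communication delays:*

(i) $w_1\le2\,\kappa!\,r^{-\kappa}$;

(ii) $w_1\ge(3\kappa)^{-1}r^{-CL^5/\kappa^2}$.

Let $\mathcal W_r$ be the closure of the set of values of $w_1$ for systems (4.2) with $r$ agents and symmetric irreducible $M$, and put $\mathcal W_1=\{1\}$. By Theorem 4.1, every element of $\mathcal W_r$ can be approximated by algorithms of the required kind.

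We build such systems from blocks. A *block system* has a distinguished node $0$, masses $m_j>0$ with $m_0=1$, connected symmetric conductances $c_{jl}$, and clocks $\pi^j(t)\in[1,\kappa]$. It evolves by
$$m_j\pi^j(t)\,\dot y^j=\sum_lc_{jl}(y^l-y^j).\tag{5.1}$$
Its *yield* is the consensus value reached from $y(0)=e_0$, which exists by Theorem 4.1.

**Lemma 5.2.** *Let $w\in\mathcal W_r$, and let a block system have yield $w'$. If all the numbers $rm_j$ are integers, then $ww'\in\mathcal W_{r'}$ for $r'=r\sum_jm_j$.*

*Proof.* Fix $\delta>0$. Choose a system of $r$ agents whose solution from $e_1$ is within $\delta$ of $w\mathbf 1$, in the maximum norm, at some time $T$. Use it as block $0$, and add a block of $rm_j$ agents for each $j\neq0$. For $j\ne l$, link every agent of block $j$ to every agent of block $l$ with weight $\zeta c_{jl}/(rm_jm_l)$.

For small $\zeta>0$, the state at time $T$ is within $2\delta$ of $w$ times the indicator of block $0$. After time $T$, give the agents of block $j$ the clock $\pi^j(\zeta(t-T))$. Vectors that are constant on blocks then follow (5.1), slowed by the factor $\zeta$. The flow does not expand the maximum norm, so the consensus value is within $2\delta$ of $ww'$. ∎

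*Example 5.3 (a small weight).* Two nodes with masses $1,1/k$ and constant clocks $1,\kappa$ conserve $y^0+\kappa y^1/k$. Their yield is $k/(k+\kappa)$. Applying Lemma 5.2 for $k=1,\dots,r-1$ shows that $\mathcal W_r$ contains
$$\prod_{k=1}^{r-1}\frac k{k+\kappa}=\frac{\kappa!\,(r-1)!}{(r+\kappa-1)!}\le\kappa!\,r^{-\kappa}.$$

Exchanging the two clocks gives a weight of order $r^{-1/\kappa}$. The next example does much better. It stores the value of node $0$ in a row of light cells and then releases the cells one at a time.

*Example 5.4 (a large weight).* Put
$$k=\lceil3L\rceil,\qquad \Theta=4k+10,\qquad d=\lfloor\kappa/\Theta^2\rfloor,\qquad m=1/d.$$
Let $\kappa$ be so large that $d\ge2k$. Then $\Theta^2\le\kappa m\le2\Theta^2$ and $2^{-k}\le\kappa^{-2}$.

Take the path $-1,0,1,\dots,k$ with unit conductances. The *cells* $1,\dots,k$ have mass $m$, and node $-1$ has mass $1-km$. The total mass is $2$. Call a node *fast* when its clock is $1$ and *slow* when its clock is $\kappa$.

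The deficit $v=\mathbf 1-y$ also solves (5.1). While the clocks are constant, (5.1) is the backward equation of a birth and death chain. For $v\geq0$, stopping this chain at a node $j$ gives
$$v^i(t)\le\max_{s\le t}v^j(s)+\max_lv^l(0)\;\mathbb P_i(j\text{ is not hit by time }t).\tag{5.2}$$
If the $n$ nodes on one side of $j$ are fast and have total mass $\bar m$, then the mean time to hit $j$ from any of them is at most $n\bar m$. Indeed, the mean time to cross an edge toward $j$ equals the mass behind that edge.

*Charging.* For a time $2k^3m$, let node $0$ be slow and all other nodes fast. Since $\dot v^0\le2/\kappa$, we have $v^0\le4k^3m/\kappa$ throughout. From a cell, the mean time to hit $0$ is at most $k^2m$, so the probability in (5.2) is at most $2^{-k}$. At the end of this phase,
$$v\le(4k^3m/\kappa+2^{-k})\mathbf 1+e_{-1}.$$
By linearity and monotonicity, it remains to follow the solution $v$ that starts from $e_{-1}$.

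*Releasing.* Run stages $j=1,\dots,k$, each of length $\Theta$. In stage $j$, the nodes $i<j$ are fast and the nodes $i\ge j$ are slow. We claim that after $j-1$ stages
$$v^i\le\bar v_j^i:=2^{1-j}\min(1,\Theta^{j-1-i})\qquad\text{for all }i.$$
This is clear for $j=1$.

During stage $j$, the function $e^{t/\Theta}\bar v_j$ is a supersolution of (5.1). At the nodes $i<j$ this holds because $\bar v_j$ is maximal there. At the nodes $i\ge j$ it holds because $\bar v_j^{i-1}=\Theta\bar v_j^i$ and $\kappa m\ge\Theta^2$. Thus $v\le e\,\bar v_j$ throughout the stage, and $e\,\bar v^i_j\le\bar v^i_{j+1}$ for $i\ge j$.

For $i<j$, the mean time to hit $j$ is at most $2(k+1)$. By (5.2) and Markov's inequality, at the end of the stage
$$v^i\le2^{1-j}(e+2k+2)/\Theta\le2^{-j}.$$
This proves the claim.

After the last stage, $v\le2^{-k}\mathbf 1$. The yield is therefore at least $1-\delta_\kappa$, where
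$$\delta_\kappa=4k^3m/\kappa+2^{1-k}\le CL^5/\kappa^2.$$

*Proof of Theorem 5.1.* Part (i) follows from Example 5.3.

For (ii), first let $\kappa$ be so large that Example 5.4 applies and $\delta_\kappa\le1/2$. Equal clocks give $1/r\in\mathcal W_r$, which suffices if $r\le d$. If $r>d$, start from $1/d\in\mathcal W_d$ and apply Lemma 5.2 with Example 5.4 a total of $n=\lfloor\log_2(r/d)\rfloor$ times. Attach the remaining $r-2^nd$ agents, if any, as one block with equal clocks; this last step has yield at least $1/2$. Since $1-\delta_\kappa\ge4^{-\delta_\kappa}$, the set $\mathcal W_r$ contains a number that is at least
$$\frac{(1-\delta_\kappa)^n}{2d}\ge\frac{r^{-2\delta_\kappa}}{2\kappa}.$$
For the finitely many remaining $\kappa$, enlarge $C$ so that $CL^5/\kappa^2\ge1$ and use the synchronous algorithm. ∎

## 6. Further remarks

Theorem 3.1 concerns single agents, and it has no analogue for groups. Join two copies of a system by weak uniform links, as in Lemma 5.2. Once each copy has nearly reached consensus, give the two copies the clocks $\kappa$ and $1$. Repeating this $n$ times produces weights on $2^n$ agents that are arbitrarily close to a product of Bernoulli laws with parameter $\kappa/(\kappa+1)$. For $\kappa\ge2$, the law of large numbers shows that a vanishing fraction of the agents then holds almost all the weight. This is a network counterpart of the singular parabolic measures of [6]. It shows that a schedule adapted to the data can still move the consensus value far from $\eta$, although it cannot let one agent dominate a large network.

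Several questions remain open. The best exponent in the upper bound lies between $c\kappa^{-2}L^{-4}$ and $C\kappa^{-2}L^5$, and we have not determined the power of $L$. Our proofs do not show that both exponents for (4.2) tend to $1$ as the ratio of the clock rates tends to $1$. They also use reversibility throughout, and we make no claim for general directed networks.

## References

[1] K. S. Alexander, *Controlled random walk with a target site*, Electron. Commun. Probab., 18 (2013).

[2] S. N. Armstrong and O. Zeitouni, *Local asymptotics for controlled martingales*, Ann. Appl. Probab., 26 (2016), pp. 1467–1494.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, Englewood Cliffs, NJ, 1989.

[4] A. Dembo, R. Huang, and T. Zheng, *Random walks among time increasing conductances: Heat kernel estimates*, arXiv:1705.07534.

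[5] D. Elboim, Y. Peres, and R. Peretz, *The asynchronous DeGroot dynamics*, arXiv:2209.05764.

[6] E. B. Fabes and C. E. Kenig, *Examples of singular parabolic measures and singular transition probability densities*, Duke Math. J., 48 (1981), pp. 845–856.

[7] P. Frasca and J. M. Hendrickx, *On the mean square error of randomized averaging algorithms*, Automatica, 49 (2013), pp. 2496–2501.

[8] B. Golub and M. O. Jackson, *Naïve learning in social networks and the wisdom of crowds*, Amer. Econ. J. Microecon., 2 (2010), pp. 112–149.

[9] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, *Localization for controlled random walks and martingales*, Electron. Commun. Probab., 19 (2014).

[10] P. Li and S.-T. Yau, *On the parabolic kernel of the Schrödinger operator*, Acta Math., 156 (1986), pp. 153–201.

[11] T. J. Lyons and W. Zheng, *A crossing estimate for the canonical process on a Dirichlet space and a tightness result*, Astérisque, 157–158 (1988), pp. 249–271.

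[12] A. Nedić and A. Ozdaglar, *Convergence rate for consensus with delays*, J. Global Optim., 47 (2010), pp. 437–456.

[13] A. Olshevsky and J. N. Tsitsiklis, *Degree fluctuations and the convergence time of consensus algorithms*, arXiv:1104.0454.

[14] L. Saloff-Coste and J. Zúñiga, *Merging and stability for time inhomogeneous finite Markov chains*, arXiv:1004.2296.

[15] K. I. Tsianos and M. G. Rabbat, *The impact of communication delays on distributed consensus algorithms*, arXiv:1207.5839.

[16] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, *Distributed asynchronous deterministic and stochastic gradient optimization algorithms*, IEEE Trans. Automat. Control, 31 (1986), pp. 803–812.

[17] G. Yin, Q. Yuan, and L. Y. Wang, *Asynchronous stochastic approximation algorithms for networked systems: Regime-switching topologies and multiscale structure*, Multiscale Model. Simul., 11 (2013), pp. 813–839.
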